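# The Price of Separate Budgets: Tight Deterministic Ratios for Hiring Incompatible Workers of Equal Reputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, budgeted requesters hire workers with private costs, and a requester can use only a limited number of workers from one group (e.g., one channel or one data source). Liu et al. (INFOCOM 2025) introduced this problem and proposed mechanisms whose stated approximation ratios grow with the instance. We determine the best ratio of deterministic truthful mechanisms for workers of equal reputation, the case on which their mechanism for separate budgets is built. With disjoint groups, as in their model, the ratio is exactly 2 for any number of requesters, and it is attained in polynomial time. With overlapping groups, it is exactly 2 for a pooled budget and exactly 3 for separate budgets, if running time is unrestricted. The lower bound of 3 lets costs exceed the smallest budget. When they cannot, we prove a lower bound of 5/2, using a group that one requester cannot hire from. We also give guarantees for unequal reputations, and show by example that the earlier ratio for separate budgets does not hold as stated.

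## I. Introduction

Federated learning (FL) lets requesters train models on data that stays with the workers. Workers must be paid, their costs are private, and requesters have budgets. Liu et al. [1] added *compatibility constraints*, which limit how many workers a requester may take from each group. They studied a cooperative setting, where budgets are pooled, and a non-cooperative setting, where each requester pays for its own workers.

Let $\rho$ be the ratio of the largest reputation to the smallest. For the cooperative setting, [1] states the ratio $2+\rho$. For the non-cooperative setting, it first designs a mechanism PEA for equal reputations. Its stated ratio is $2\alpha+1$, where $\alpha$ can be as large as the number of requesters. Running PEA on one of $\gamma$ classes, each with reputations within a factor $\varepsilon$, gives the stated ratio $(2\alpha+1)\varepsilon\gamma$. No lower bound is given.

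**Our Goal and Contributions.** We ask how much must be lost when budgets are separate. The difficulty is that a winner's payment does not fall with her bid. If a rich requester would hire her at a high price, a poor requester cannot afford her even when her cost is zero.

Whether this causes a loss depends on the groups. Two characteristics motivate [1], communication channels and data sources, but its model places each worker in a single group. A worker who has both a channel and a data source lies in two. For equal reputations, we obtain the following optimal deterministic ratios.

| | Disjoint groups | Overlapping groups |
|---|---|---|
| Cooperative | 2 | 2 |
| Non-cooperative | **2** | **3** |

- **A tight lower bound.** With separate budgets and two characteristics, no deterministic mechanism beats 3, even for two requesters and four equally reputable workers (Theorem 4). Our mechanism POW attains 3 for equal reputations and arbitrary groups, though not in polynomial time. If costs are at most the smallest budget, as assumed in [1], a lower bound of 5/2 remains, provided a compatibility level may be zero (Theorem 5).
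- **An optimal replacement for PEA.** For disjoint groups, our deterministic polynomial-time mechanism SWEEP has ratio $1+\rho$ in both settings (Theorems 2 and 3, Corollary 1). Thus $\alpha$ can be removed entirely.
- **Arbitrary reputations.** If costs are at most the smallest budget and running time is unrestricted, there is a deterministic 5-approximation for separate budgets and arbitrary groups (Theorem 6).

Section II discusses related work and Section III defines the problem. Sections IV and V treat the two budget settings. Section VI gives the example for PEA, and Section VII concludes.

## II. Related Work

**Mechanisms with Multiple Budgets.** The closest work is [1], from which we take the model, the virtual prices $B_j/t$ and the reputation classes. Wu et al. [2] give a randomized constant approximation for several buyers without compatibility constraints. Neogi et al. [3] allow general constraints on the vector of payments, whereas here the budget charged for a worker depends on who hires her. We know of no earlier lower bound that separates pooled from separate budgets under compatibility constraints.

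**Budget Feasible Mechanisms.** For one buyer and equal values, the optimal ratio is 2 [4], [5]. For additive values, the deterministic ratio lies between $1+\sqrt2$ [5] and 3 [6]. Ratio 4 is known under matroid constraints [7] and, given an exact optimization oracle, under independence systems [8]. Ratios below 4 are now known for monotone submodular values [9]. The greedy mechanism of [8] already hires at least $(OPT-1)/2$ equally valued workers from a single budget, so the cooperative row of our table is mainly a baseline. None of the results in [4]–[9] handles separate budgets.

We borrow several ideas. Pairs of costs that exactly exhaust a budget appear in the lower bounds of [4], [5], and those papers also keep the best single worker as a fallback. POW applies Vickrey–Clarke–Groves payments to transformed bids. SWEEP combines Vickrey pricing on matroids [10] with the freezing of tight sets used for market equilibria [11].

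## III. System Model and Problem Definition

### A. System Model

There are workers $S=\{s_1,\dots,s_n\}$ and requesters $a_1,\dots,a_m$. Worker $s_i$ has a private cost $c_i\ge0$ and a reputation $v_i>0$, and she bids $b_i\ge 0$. Requester $a_j$ has a budget $B_j>0$. Everything except the costs is public. We write $\rho=v_{\max}/v_{\min}$, and $v(T)$ and $b(T)$ for sums over a set $T$.

### B. Problem Definition

**Compatibility Constraints:** There are groups $G_1,\dots,G_L\subseteq S$ and integer levels $\tau_{lj}\ge0$. A set $T$ is *compatible* for $a_j$ if $|T\cap G_l|\le\tau_{lj}$ for all $l$. The groups are *disjoint* if they partition $S$, as in [1]. *Overlapping* groups are arbitrary.

**Incentive Mechanism:** An *allocation* consists of disjoint sets $S_1,\dots,S_m$, with $S_j$ compatible for $a_j$. Their union $S_w$ is the set of winners, and losers are paid nothing. In the non-cooperative setting, the payments to $S_j$ total at most $B_j$. In the cooperative setting, all payments total at most $B=\sum_jB_j$. A mechanism is *valid* if it is budget feasible in this sense, individually rational and truthful. Mechanisms are deterministic unless stated otherwise.

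**The Objective:** $OPT$ is the largest reputation of an allocation whose true costs fit the budgets. A mechanism has ratio $\beta$ if $OPT\le\beta\,v(S_w)$ whenever bids are truthful.

**Bounded Costs:** Costs are *bounded* if all costs and bids are at most $\min_jB_j$. We assume this only in Theorems 5 and 6.

We use the standard characterization of truthfulness [12].

**Lemma 1.** *Fix all bids but $b_i$. In a truthful, individually rational mechanism, if $s_i$ wins with some bid and is paid $\theta$, then every bid below $\theta$ wins, every bid above $\theta$ loses, and every winning bid is paid $\theta$. Conversely, this property implies truthfulness and individual rationality.*

No valid mechanism beats ratio 2 in either setting [4], [5]. Take one requester with budget 3 and two compatible workers of equal reputation. If both win at bids $(1,2)$ and at $(2,1)$, then each is paid at least 2 at $(1,1)$, which exceeds the budget.

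## IV. The Cooperative Budget Setting

We define POW for $m$ separate budgets, since Section V needs that form. It uses only the fact that subsets of compatible sets are compatible.

**Winner Selection:** Among all allocations, with no budget constraint imposed, maximize

$$\Phi=\sum_{j=1}^m\sum_{t=1}^{|S_j|}\Big(\frac{B_j}{t}\Big)^{n}-\sum_{s_i\in S_w}b_i^{\,n}.$$

Break ties in favor of more winners, and then by a fixed order.

**Payment Scheme:** Let $\Phi_i^+$ be the maximum of $\Phi+b_i^n$ over allocations that hire $s_i$. Let $\Phi_i^-$ be the maximum of $\Phi$ over those that do not. A winner $s_i$ is paid $(\Phi_i^+-\Phi_i^-)^{1/n}$.

The exponent is chosen for the following inequality.

**Lemma 2.** *If $2k+1\le n$ nonnegative numbers sum to at most $B$, then the $n$-th powers of the $k+1$ smallest sum to at most $(B/(k+1))^n$.*

*Proof.* Scale so that $B=1$, and let $x$ be the $(k+1)$-th smallest number. Then $x\le1/(k+1)$, and the $k+1$ smallest sum to at most $1-kx$. Their $n$-th powers therefore sum to at most

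$$x^{n-1}(1-kx)=x^{n-k-1}\cdot x^k(1-kx)\le(k+1)^{-(n-k-1)}(k+1)^{-(k+1)}.$$

The last step applies the AM–GM inequality to $1-kx$ and $k$ copies of $x$. ∎

**Lemma 3.** *POW is valid. Moreover, let $O$ be compatible for $a_j$, with $b(O)\le B_j$, and contain no worker hired by another requester. Then $|O|\le2|S_j|$.*

*Proof.* Let $k=|S_j|$.

(1) Truthfulness and individual rationality: Neither $\Phi_i^+$ nor $\Phi_i^-$ depends on $b_i$. Worker $s_i$ wins if $b_i^n<\Phi_i^+-\Phi_i^-$ and loses if $b_i^n>\Phi_i^+-\Phi_i^-$. Lemma 1 applies.

(2) Budget feasibility: Removing $s_i$ from $S_j$ in the chosen allocation shows that $\Phi_i^-\ge\Phi_i^+-(B_j/k)^n$. So each worker in $S_j$ is paid at most $B_j/k$.

(3) Size of $O$: Suppose that $O$ contains $2k+1$ workers, and let $T$ be the $k+1$ cheapest of them. Replacing $S_j$ by $T$ gives an allocation with one more winner. It changes $\Phi$ by at least $(B_j/(k+1))^n-\sum_{s_i\in T}b_i^n$, which is nonnegative by Lemma 2. This contradicts the selection rule. ∎

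**Theorem 1.** *In the cooperative setting with equal reputations, the optimal ratio of valid mechanisms is 2, for disjoint and for overlapping groups.*

*Proof.* Merge the requesters into one with budget $B$, whose compatible sets are the winner sets of allocations. Run POW, and apply Lemma 3 to the optimal winner set. The lower bound was given in Section III. ∎

## V. The Non-cooperative Budget Setting

The optimum may give one requester's winners to another requester at no cost. We therefore compare each requester's winners with what it could buy from the losers alone. Lemma 3 does this within a factor of 2. We first remove that factor for disjoint groups, and then show that it is necessary when groups overlap.

### A. Design of SWEEP

Let the groups be disjoint. The compatible sets of $a_j$ then form a matroid, with rank function $\mathrm{rk}_j$. We use no other property of them.

SWEEP raises a price from zero. For each requester it keeps a hired set $S_j$, a remaining budget $R_j$ and a quota $q_j$ of further hires. It also keeps a pool $U$ of accepted workers whose employer and price are undecided.

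**Definition 1 (Assignable sets).** A set $T$ of unhired workers is *assignable* if it has a partition $(T_j)_j$ such that $S_j\cup T_j$ is compatible for $a_j$ and $|T_j|\le q_j$ for all $j$.

Let $f_j(T)=\min\{\mathrm{rk}_j(S_j\cup T)-|S_j|,\,q_j\}$, which is a matroid rank function, and let $f=\sum_jf_j$. By the matroid partition theorem [13], the assignable sets form a matroid, and $T$ is assignable if and only if $|Z|\le f(Z)$ for all $Z\subseteq T$. A partition can be found in polynomial time. A *circuit* is a minimal non-assignable set. An assignable set plus one worker contains at most one circuit.

To *settle* an assignable set $T$ at price $r$, choose its partition by a fixed rule that depends only on $T$ and $(S_j,q_j)_j$. For each $j$, move $T_j$ from $U$ to $S_j$, pay each member $r$, subtract $r|T_j|$ from $R_j$, and subtract $|T_j|$ from $q_j$.

**Algorithm 1: SWEEP**

1. Set $U=\emptyset$, and set $S_j=\emptyset$, $R_j=B_j$, $q_j=n$ for all $j$.
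2. The pending events are the *arrival* of each worker $s_i$ who has not yet arrived, at price $b_i$, and a *cut* of each $a_j$ with $q_j\ge1$, at price $R_j/q_j$. Stop if there are none. Otherwise take the event of lowest price $r$. In ties, arrivals precede cuts, and smaller indices go first.
3. *Arrival of $e$.* If $U+e$ is assignable, add $e$ to $U$. Otherwise let $C$ be the circuit in $U+e$, reject $e$, and settle $C-e$ at price $r$.
4. *Cut of $a_j$.* If $U$ is assignable with $q_j-1$ in place of $q_j$, lower $q_j$ by one. Otherwise let $C$ be the circuit in $U$ under that lowered quota, and settle $C$ at price $r$ under the unchanged quotas.
5. Return to Step 2.

**Lemma 4.** *SWEEP has the following properties.*

*(a) The pool is always assignable, and the circuits in Steps 3 and 4 are unique.*

*(b) Event prices never decrease, and $R_j\ge0$ throughout.*

*(c) After the event that rejects a worker $e$, each requester $a_j$ satisfies one of two conditions: $S_j$ spans $e$ in the matroid of $a_j$, or $q_j=0$ and $R_j<b(e)$.*

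*Proof.* (a) Suppose that $U$ is assignable before an event. We first show that any set $T$ settled in it has $f(T)=|T|$.

In Step 3, the circuit is unique and contains $e$. Also $f(C)\le|C|-1\le f(C-e)\le f(C)$, so $f(C)=f(T)=|T|$.

In Step 4, let $f^-$ correspond to the lowered quota. Deleting one worker assigned to $a_j$ makes $U$ assignable under this quota, so the circuit is unique. Also $f^-(C)<|C|\le f(C)\le f^-(C)+1$, so $f(C)=|C|$.

Since $|T_j|\le f_j(T)$ for all $j$ and $f(T)=|T|$, each $T_j$ is a basis of $T$ for $f_j$. The rank functions after the settlement are therefore

$$f_j'(Z)=f_j(Z\cup T_j)-|T_j|=f_j(Z\cup T)-f_j(T).$$

Summing over $j$ gives

$$f'(Z)=f(Z\cup T)-|T|.\tag{1}$$

For $Z\subseteq U\setminus T$ this is at least $|Z|$, so the new pool is assignable.

(b) When an event of price $r$ is chosen, $R_j-rq_j\ge0$ for every $j$. Settling at price $r$ preserves this quantity, and lowering a quota does not decrease it. So $R_j$ stays nonnegative, and all pending prices stay at least $r$.

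(c) By (1), $f'(\{e\})=f(C)-|T|=0$. Hence $q_j=0$ whenever $S_j$ does not span $e$. In that case, since $a_j$ has hired fewer than $n$ workers, some cut lowered $q_j$ without a settlement. Let $r_0$ be the price of the last such cut. Just after it, $R_j=r_0(q_j+1)$. Later settlements have price at least $r_0$, so they maintain $R_j\le r_0(q_j+1)$. Thus $R_j\le r_0$ now. Finally, $r_0<b(e)$ because arrivals precede cuts in ties. ∎

**Lemma 5.** *Let $O$ be a set of rejected workers that is compatible for $a_j$, with $b(O)\le B_j$. Then $|O|\le|S_j|$ at termination.*

*Proof.* Let $\pi_1\le\dots\le\pi_k$ be the payments made by $a_j$. Suppose that $O$ contains workers $e_1,\dots,e_{k+1}$, listed in order of arrival. The final $S_j$ has rank $k$, so it cannot span them all. Hence there is a first index $h$ such that $S_j$ does not span $e_h$ after the event that rejects $e_h$.

Let $t<h$. After the rejection of $e_t$, the set $S_j$ spans the independent set $\{e_1,\dots,e_t\}$. It has at least $t$ members by then, so $\pi_t\le b(e_t)$.

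After the rejection of $e_h$, Lemma 4(c) gives $q_j=0$, so $S_j$ and $R_j$ are final. Hence $\pi_t\le b(e_h)\le b(e_t)$ for $h\le t\le k$, and $R_j<b(e_h)\le b(e_{k+1})$. Adding these inequalities gives $b(O)>\sum_t\pi_t+R_j=B_j$, a contradiction. ∎

**Theorem 2.** *For disjoint groups, SWEEP is budget feasible, runs in polynomial time, and has ratio $1+\rho$.*

*Proof.* (1) Budget feasibility: This follows from Lemma 4(b).

(2) Computational efficiency: Every cut reduces $\sum_jq_j$, so there are at most $n+mn$ events. Each needs $O(n)$ assignability tests. The numbers have polynomial length, since each of the at most $n$ nonempty settlements multiplies their common denominator by at most $n$.

(3) Approximation ratio: At termination all quotas are zero, so the pool is empty and every loser was rejected. Let $(O_j)_j$ be optimal. By Lemma 5,

$$OPT\le v(S_w)+v_{\max}\sum_j|O_j\setminus S_w|\le v(S_w)+v_{\max}|S_w|\le(1+\rho)\,v(S_w).\qquad∎$$

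**Theorem 3.** *For disjoint groups, SWEEP is truthful and individually rational.*

*Proof.* Fix all bids but $b_i$. Before $s_i$ arrives, call her *blocked* if $U+s_i$ is not assignable. Once blocked, she stays blocked and is rejected on arrival. This is clear when the pool grows or a quota is lowered. When $T$ is settled, an assignment of $(U\setminus T)+s_i$ afterwards would combine with that of $T$ into an assignment of $U+s_i$ beforehand.

If $s_i$ is blocked initially, she never wins. Otherwise consider the *reference run*, in which she arrives before every other event. She enters the pool and is hired at some event $E$, whose price $\theta$ does not depend on $b_i$.

We claim that, until she arrives or $E$ is reached, the actual run has the same events and states as the reference run, except that its pool lacks $s_i$. Each event before $E$ tests some set $V$ in the reference run, and tests $V-s_i$ under the same quotas in the actual run. If $V$ is assignable, so is $V-s_i$. If not, the unique circuit in $V$ avoids $s_i$, since she is not hired before $E$. It is then also the circuit in $V-s_i$, and both runs make the same settlement. The claim follows by induction.

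**Case 1:** She arrives before $E$. The pool together with $s_i$ is the reference pool, which is assignable. The runs coincide from then on, and she is paid $\theta$.

**Case 2:** $E$ occurs first. She belongs to the unique circuit of the set $V$ tested at $E$. So $V-s_i$ passes the test and becomes the actual pool. She is now blocked, and she loses.

Case 1 holds when $b_i<\theta$, and Case 2 holds when $b_i>\theta$. Lemma 1 applies. ∎

The ratio $1+\rho$ is optimal at $\rho=1$. It is also optimal at $\rho=\sqrt2$, since the lower bound of $1+\sqrt2$ in [5] uses one buyer and the values $\sqrt2,1,1$.

**Corollary 1.** *For disjoint groups, the cooperative setting has a valid polynomial-time mechanism with ratio $1+\rho$. For any $\varepsilon>1$, the non-cooperative setting has a lottery over valid polynomial-time mechanisms with ratio $(1+\varepsilon)\gamma$ in expectation, where $\gamma=\max\{1,\lceil\log_\varepsilon\rho\rceil\}$.*

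*Proof.* The compatible sets of the merged requester in Theorem 1 form a matroid [13], so SWEEP applies to it. For the second claim, follow [1]: split the workers into $\gamma$ classes with reputations within a factor $\varepsilon$, and run SWEEP on a uniformly random class. The optima of the classes sum to at least $OPT$. ∎

### B. Lower Bounds for Overlapping Groups

Consider four workers of reputation 1.

| | Source 1 | Source 2 |
|---|---|---|
| Channel 1 | $s_1$ | $s_3$ |
| Channel 2 | $s_4$ | $s_2$ |

Each row and each column is a group. If a requester has level 1 on all four groups, its only compatible sets of size at least two are $P_1=\{s_1,s_2\}$ and $P_2=\{s_3,s_4\}$.

**Theorem 4.** *In the non-cooperative setting with equal reputations, overlapping groups and unrestricted costs, the optimal ratio of valid mechanisms is exactly 3. The lower bound holds for two requesters and the four workers above, with all levels equal to 1.*

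*Proof.* (1) Upper bound: Run POW, and let $(O_j)_j$ be optimal. Lemma 3 gives $|O_j\setminus S_w|\le2|S_j|$, so $\sum_j|O_j|\le3|S_w|$.

(2) Lower bound: Let $B_1=8$ and $B_2=1$, and suppose that a valid mechanism has ratio below 3. Consider the 25 cost profiles

$$(x,\;8-x,\;y,\;8-y),\qquad x,y\in\{2,3,4,5,6\}.$$

Each has a positive optimum, so each has a winner.

Suppose that $s_1$ wins at $(x,y)$, and lower her cost to 0. By Lemma 1, she still wins and is paid at least $x>B_2$, so $a_1$ hires her. The optimum is now at least 3, since $a_2$ could take $s_1$ while $a_1$ takes $P_2$. So there is a second winner. That worker's cost exceeds $B_2$, so $a_1$ hires her too, and by compatibility she is $s_2$.

Worker $s_2$ is paid at least $8-x$ by individual rationality, and at most $8-x$ by the budget of $a_1$. The other three bids are $(0,y,8-y)$, so by Lemma 1 her payment is determined by $y$ alone. Hence, for each $y$, worker $s_1$ wins at $(x,y)$ for at most one $x$.

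Thus $s_1$ wins in at most 5 of the 25 profiles. By symmetry, so does every other worker. At most 20 profiles then have a winner, a contradiction. ∎

With bounded costs, the second requester can afford any single worker. We recover a gap by giving its budget another use. We need the following case of the product Ramsey theorem [14]. For every finite number of colors there is an $N$ with this property: if the triples $(I_1,I_2,I_3)$ of two-element subsets of an $N$-element set are colored, then there are four-element subsets $Y_1,Y_2,Y_3$ such that all triples with $I_g\subseteq Y_g$ for $g=1,2,3$ have the same color.

**Theorem 5.** *In the non-cooperative setting with bounded costs, no valid mechanism has ratio below 5/2. This holds for two requesters, six equally reputable workers and two characteristics, with zero levels allowed.*

*Proof.* Add a pair $P_3=\{s_5,s_6\}$ on a third channel and a third source. Requester $a_1$ has budget 18, level 1 on the four old groups, and level 0 on the two new ones. Requester $a_2$ has budget 10 and level 6 on every group.

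Let $h_1=h_2=9$ and $h_3=5$, and fix a sufficiently large finite subset of $(0,1)$. A triple $(I_1,I_2,I_3)$ of its two-element subsets defines a *base profile*: if $I_g=\{x<y\}$, the first worker of $P_g$ costs $h_g+x$ and the second costs $h_g-y$. All costs are below 10, and $P_g$ costs less than $2h_g$ in total.

Suppose that a valid mechanism has ratio below 5/2. Say that $P_g$ is *bought* if a requester with budget $2h_g$ hires both its members. We color each triple as follows.

- Suppose that none of $s_1,\dots,s_4$ wins at the base profile. Since $OPT\ge4$, there are two winners, so $P_3$ is bought. Use the color $(0,3)$, and let the *test profile* be the base profile.
- Otherwise pick a winner $s_i$ with $i\le4$, and obtain the test profile by lowering her cost to 0. Now $OPT\ge5$, since $a_2$ can take $P_3+s_i$ and $a_1$ can take whichever of $P_1,P_2$ avoids $s_i$. There are thus at least three winners, and some requester hires at least two. By Lemma 1, winners in $P_1\cup P_2$ are paid more than 8, and those in $P_3$ more than 4. So some $P_g$ is bought. Use the color $(i,g)$.

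Take $Y_1,Y_2,Y_3$ with a common color $(i,g)$, and write $Y_g=\{y_1<y_2<y_3<y_4\}$. Fix the other two coordinates within their sets, and vary $I_g$. In both cases below, we find a test profile at which $P_g$ is paid at least $(h_g+y_3)+(h_g-y_2)>2h_g$. This is a contradiction, because $P_g$ is bought there.

**Case 1:** $i=0$ or $s_i\notin P_g$. The bids outside $P_g$ are the same in all these test profiles. The profile for $\{y_3,y_4\}$ shows that the first worker wins with bid $h_g+y_3$ when the second bids $h_g-y_4$. The profile for $\{y_1,y_2\}$ shows that the second wins with bid $h_g-y_2$ when the first bids $h_g+y_1$. By Lemma 1, the profile for $\{y_1,y_4\}$ is as required.

**Case 2:** $s_i\in P_g$. Her partner faces the same bids in all these test profiles, and so always receives the same payment. Worker $s_i$ is paid at least her cost in the corresponding base profile. If $s_i$ is the first worker, the partner is paid at least $h_g-y_2$, and we take $I_g=\{y_3,y_4\}$. If she is the second, the partner is paid at least $h_g+y_3$, and we take $I_g=\{y_1,y_2\}$. ∎

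### C. Extension to Arbitrary Reputations

Assume bounded costs. The requesters take turns to *reserve* one worker each, without looking at the bids. Requester $a_j$ reserves the most reputable unreserved worker who is compatible for it on her own. Let $u_j$ be her reputation. A requester with no such worker is dropped. Every unreserved worker that $a_j$ can hire then has reputation at most $u_j$.

**Winner Selection:** Let $p=31$, so that $1.1^p>19$, and define

$$g_j(V)=\int_{1.25u_j}^{\max\{V,\,1.25u_j\}}\Big(\frac{B_j}{t+u_j}\Big)^p\,dt,\qquad \Psi=\sum_jg_j(v(S_j))-\sum_j\sum_{s_i\in S_j}v_i\Big(\frac{b_i}{v_i}\Big)^p.$$

Maximize $\Psi$ over allocations of the unreserved workers. Break ties in favor of fewer winners, and then by a fixed order. Each $S_j$ is then empty or has $v(S_j)>1.25u_j$.

**Payment Scheme:** Define $\Psi_i^\pm$ as in POW. Pay $s_i\in S_j$ the amount $\theta_i$ with $v_i(\theta_i/v_i)^p=\Psi_i^+-\Psi_i^-$. If $S_j$ is empty, $a_j$ instead hires its reserved worker and pays her $B_j$.

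**Theorem 6.** *In the non-cooperative setting with bounded costs, this mechanism is valid and has ratio 5 for arbitrary reputations and overlapping groups.*

*Proof.* (1) Truthfulness and individual rationality: For unreserved workers, argue as in Lemma 3. A reserved worker's bid is never used, and $B_j$ covers her cost.

(2) Budget feasibility: Let $V=v(S_j)$. Removing $s_i$ from $S_j$ and using $v_i\le u_j$ gives

$$\Psi_i^+-\Psi_i^-\le g_j(V)-g_j(V-v_i)\le v_i(B_j/V)^p.$$

Hence $\theta_i\le v_iB_j/V$, and these payments sum to at most $B_j$.

(3) Approximation ratio: Let $V_j=\max\{v(S_j),1.25u_j\}$ and $r=B_j/(1.1V_j+u_j)$. Let $O$ be the set of unreserved losers that a fixed optimal allocation gives to $a_j$. The workers in $O$ with $b_i/v_i>r/1.1$ have total reputation at most $1.1B_j/r=1.21V_j+1.1u_j$.

The rest of $O$ has reputation at most $1.1V_j$. Otherwise it contains a set $T$ with $1.1V_j<v(T)\le1.1V_j+u_j\le1.9V_j$. Replacing $S_j$ by $T$ would then increase $\Psi$ by at least $0.1V_jr^p-1.9V_j(r/1.1)^p>0$.

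Dropped requesters can use no unreserved worker. Summing over the other requesters gives

$$OPT\le\sum_j\big(u_j+v(S_j)+2.31V_j+1.1u_j\big).$$

If $S_j$ is empty, its term is $4.9875u_j$, and $a_j$ obtains $u_j$. Otherwise $u_j\le0.8\,v(S_j)$, so its term is at most $4.99\,v(S_j)$. ∎

## VI. Example

Theorem 2 of [1] states that PEA has ratio $2\alpha+1$, where $\alpha=\min\{m,\max_{l,j}\lceil|G_l|/\tau_{lj}\rceil\}$. The following instance shows that the ratio of PEA is not bounded by any function of $m$.

Take one group of $n\ge2$ workers, each with reputation 1 and cost $1/n$. Two requesters have budgets $B_1=B_2=1$ and levels $\tau_{11}=1$ and $\tau_{12}=n$. Costs are bounded, $\alpha=2$, and $OPT=n$.

PEA chooses the lowest virtual price $r$ at which it can hire $\sum_j\lfloor B_j/r\rfloor$ workers. At $r=1/t$ this number is $2t$, but at most $t+1$ workers can be hired. PEA therefore chooses $r=1$ and hires two workers. Its ratio is $n/2$, which exceeds the stated bound of 5 once $n\ge11$.

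In SWEEP, all workers arrive before the first cut and enter the pool, so all $n$ are hired.

## VII. Conclusion

For equal reputations, the optimal deterministic ratio with separate budgets is 2 when groups are disjoint and 3 when they overlap. Pooling the budgets restores the ratio 2, and a gap between the two settings persists under bounded costs. We have not determined the exact ratio for arbitrary reputations, or for overlapping groups with separate budgets and bounded costs. We also leave open whether randomization closes the gap, and what polynomial-time mechanisms can achieve with two characteristics.
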